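# Minimax Detection of Infections in Networks with Unknown Edge Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—A few nodes of a network report that they are sick. Did the sickness travel along the edges, or did it strike nodes independently? We study this question when the graph is known but the edge weights, which set the spreading rates, are arbitrary positive numbers unknown to the observer. Let $k$ of the $n$ nodes be infected, and let $\ell$ be the first radius at which a ball holds $\ell n/k$ nodes. On every connected vertex-transitive graph, with $k/n$ small in terms of the degree, about $\sqrt{1+k/\ell}$ reports are necessary and sufficient. The two bounds agree up to universal constant factors in the number of reports and in $k$. On the two-dimensional torus the threshold is of order $1+k/\sqrt n$. A count of close pairs attains it without knowing $k$ or the reporting rate. We then allow adversarial false positives, at a fixed ratio $f\in(0,1)$ to the true reports. In that case we characterize the threshold on every connected graph with $k/n$ small, up to constant factors and an arbitrarily small change in $f$. On transitive graphs it is the square of the first threshold.**

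## I. Introduction

An operator who sees a handful of failed machines, or a health agency that sees a handful of cases, must decide whether something is spreading. Usually only a small sample of the affected nodes is visible, and only at one moment.

Milling, Caramanis, Mannor and Shakkottai [1] argued that this problem should be posed on weighted graphs, since some contacts transmit much faster than others. They also set the goal of detection without full knowledge of the topology and the weights. Their Ball Density Algorithm tolerates certain missing edges, but it takes the weights as input. In their simulations, replacing weighted distances by hop counts increases the error.

The weights are often the hardest part of a contact network to measure. It is therefore natural to ask how much data is needed when they are not available at all. This paper determines that amount, in the minimax sense, on vertex-transitive graphs. When false positives may be placed adversarially, it determines the amount on arbitrary connected graphs.

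### A. Related Work

The test of an epidemic against a random sickness was developed in [2], [3], [4] for equal weights and in [1] for known unequal weights. The algorithms of [2] cover the reports by a ball or by a Steiner tree, and [3] treats false positives. Khim and Loh [5] use a permutation test on the number of edges between infected nodes, with one unknown rate common to all edges. Bresler and Nagaraj [6] give an optimal single-sample test for the analogous Ising problem. We know of no earlier matching bounds for epidemics with unknown, unequal weights.

Anomalous paths and clusters are studied in [7], [8], where every node supplies a noisy measurement. Closer to our sampling model is [9], which asks how many random points a short curve can visit. In our problem the connected set may be large enough to reach every part of the graph, and the question is whether a sample from it can imitate a uniform sample.

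Several of our ingredients are classical. Counts of close pairs are standard in spatial statistics [10], and their square-root sample size is that of collision tests for uniformity [11], [12]. The quadratic cost of adversarial errors parallels the cost of tolerant distribution testing [13]. Lemma 3 is a martingale form of the variance bound for Poisson mixtures [14]. The construction in Theorem 3 uses greedy Steiner connections [15] and a random-label partition [16].

### B. Main Contributions and Discussion

Whatever the weights, the infected set is connected. A connected set that crosses a ball of radius $j$ has about $j$ nodes or more in that ball, while a random sickness occupies a fraction $k/n$ of it. For $j$ well below the radius $\ell$ of the abstract, an epidemic must therefore look clustered. It consists of about $k/\ell$ stretches of length $\ell$, and about $\sqrt{k/\ell}$ reports put two in the same stretch.

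Our main result, Theorem 4, is that no test does essentially better, on any vertex-transitive graph and whatever its volume growth. The lower bound needs a random set that is connected, which is a global constraint, and yet has only local randomness. We build one in Theorem 3.

Theorem 6 treats adversarial false positives on arbitrary connected graphs. It shows that a version of the Steiner tree test of [2] that tolerates outliers is optimal, up to constant factors and a small change in $f$.

The table gives the resulting orders of magnitude for $k\le cn$. The constants, including $c$, depend on the graph family, on $f$ and on the target error.

| Graph | No or random false positives | Adversarial, $0<f<1$ |
|---|---|---|
| Two-dimensional torus | $1+k/\sqrt n$ | $1+k^2/n$ |
| Torus of dimension $d\ge2$ | $1+(k^d/n)^{1/(2d-2)}$ | $1+(k^d/n)^{1/(d-1)}$ |
| Transitive bounded-degree expander | $1+\sqrt{k/\log(n/k)}$ | $1+k/\log(n/k)$ |

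Section V adds unknown edges. Section VI shows that transitivity cannot be dropped from Theorem 4.

Our lower bounds use weights whose ratio grows with $n$, whereas [1] assumes a bounded ratio. We do not determine the threshold under a fixed bound on the ratio. Our upper bounds hold for all weights.

## II. Model and Algorithm

We follow the model of [1], except that the weights are unrestricted and unknown, and the snapshot is specified by its size. Constants in $O(\cdot)$ are universal unless stated otherwise.

### A. The Infection Process

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes. Each edge $e$ has a weight $w_e>0$. In an *epidemic*, the infection starts at one source and crosses each edge after an independent exponential time of rate $1/w_e$. The set $S$ consists of the first $k$ infected nodes. The observer knows neither the weights nor the source.

In a *random sickness*, each node belongs to $S$ independently with probability $p=k/n$.

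### B. The Reporting Process

Each node of $S$ reports independently with probability $q$, and the reporting nodes form $S_{\rm rep}$. Under either hypothesis the expected number of true reports is
$$r=qk.$$

### C. False Positives

In Section IV, false reports are added under both hypotheses. *Random* false positives are $\lfloor f|S_{\rm rep}|\rfloor$ independent uniform nodes, as in [1]. *Adversarial* false positives are at most $f|S_{\rm rep}|$ nodes, chosen by a randomized rule that sees the weights, the infection and the true reports.

### D. Unknown Edges

In Section V, the epidemic may also use up to $C$ edges that are not in $G$ and are hidden from the observer.

In each setting, $\mathrm{Err}$ is the infimum over all tests of the worst-case Type I error plus the worst-case Type II error. A Type I error labels a random sickness an epidemic. The worst case is over the weights, the source, and any adversary or hidden edges. Tests may know $G,k,q,f$ and $C$. Guessing achieves the value 1.

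### E. Graphs

All distances are hop counts in $G$. Let $\mathrm{Ball}(v,j)$ be the set of nodes within distance $j$ of $v$, and let $b(j)=\max_v|\mathrm{Ball}(v,j)|$. The graph is *vertex-transitive* if any node can be mapped to any other by an automorphism.

*Definition 1:* For $x>0$, let
$$\ell(x)=\min\{j\ge1:\ x\,b(j)\ge nj\},$$
where $j$ ranges over the integers, and $\ell(x)=\infty$ if there is no such $j$.

The function $\ell$ is nonincreasing. When it is finite, $\ell(x)$ is at most $x$ and at most the diameter. On a torus of dimension $d\ge2$, $\ell(x)$ is of order $(n/x)^{1/(d-1)}$. On a bounded-degree expander it is of order $\log(n/x)$. Both estimates hold when $x\le n/2$ exceeds a constant multiple of the diameter.

### F. Algorithm

Let $m$ be the number of observed reports. Let $Q_j$ be the number of unordered pairs of reporting nodes at distance at most $j$.

**Algorithm 1** Close Pair Algorithm

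> **Input:** Unweighted graph $G$; set of reporting nodes
> **Parameter:** $\Lambda\ge1$
> **for** $j=1,\dots,n$ **do**
> &emsp;**if** $Q_j\ge\Lambda+4m^2b(j)/n$ **then return** Epidemic
> **end for**
> **return** Random Sickness

The parameter $\Lambda$ only sets the error probability. The algorithm uses none of $k,q,f,C$.

## III. Fundamental Problem and Main Results

In this section there are no false positives and no unknown edges. We first bound the two errors of Algorithm 1 on an arbitrary graph, and then prove the lower bound.

*Lemma 1:* Suppose $S$ contains disjoint blocks of $s\ge2$ nodes each, which together cover at least $k/2$ nodes. Let $Y$ count the pairs of reporting nodes that lie in a common block. Then
$$P\left(Y\le\frac{r^2(s-1)}{8k}\right)\le\frac{16k}{r^2(s-1)}+\frac{64}{r}.$$

*Proof:* The blocks contain at least $k(s-1)/4$ pairs, so $EY\ge r^2(s-1)/(4k)$. Disjoint pairs report independently, and each pair overlaps fewer than $2s$ others. Hence $\operatorname{Var}Y\le(1+2sq)EY$. Chebyshev's inequality bounds $P(Y\le EY/2)$ by $4(1+2sq)/EY$, which gives the claim. ∎

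*Theorem 1:* Suppose that, given their number, the reporting nodes form a uniformly random set. Then Algorithm 1 returns Epidemic with probability at most $9/\sqrt\Lambda$.

*Proof:* Condition on $m$. We may assume $m^2\ge2\Lambda$, since otherwise the algorithm cannot fire. Put $\mu_j=m^2b(j)/(2n)$, so that $EQ_j\le\mu_j$. Disjoint pairs have nonpositive covariance, and each pair counted by $Q_j$ overlaps at most $2b(j)$ others. Thus
$$\operatorname{Var}Q_j\le\mu_j\left(1+2b(j)m/n\right)=\mu_j+4\mu_j^2/m.$$

For $i\ge0$, let $\theta_i=2^{i-1}\Lambda$, and let $j_i$ be the largest $j\le n$ with $\mu_j\le\theta_i$, if there is one. Suppose the algorithm fires at $j$, and take the least $i$ with $\mu_j\le\theta_i$. Then $Q_{j_i}\ge\Lambda+8\mu_j\ge2\theta_i$. By Chebyshev's inequality, $P(Q_{j_i}\ge2\theta_i)\le1/\theta_i+4/m$.

Since $Q_j\le m^2/2$, at most $\log_2(m^2/\Lambda)$ values of $i$ can occur. The total probability is at most
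$$\frac4\Lambda+\frac4m\log_2\frac{m^2}{\Lambda}\le\frac9{\sqrt\Lambda}.\qquad∎$$

*Theorem 2:* Let $\ell=\ell(768k)\ge4$, and suppose $r^2\ge96\Lambda(1+k/\ell)$. For every connected set $S$ of $k$ nodes, Algorithm 1 returns Random Sickness with probability at most $8/\sqrt\Lambda$.

*Proof:* By Sekanina's theorem [17], the nodes of a finite connected graph can be listed so that consecutive nodes are at distance at most 3. List $S$ in this way, and cut the list into consecutive blocks of
$$s=\min\{\lfloor(\ell+2)/3\rfloor,\ \lfloor k/2\rfloor\}\ge2$$
nodes, discarding the remainder. Each block has diameter at most $j=3(s-1)$, and $\min(\ell,k)/2\le j<\ell$. In particular $\Lambda\le r^2j/(48k)$.

By Lemma 1 and Chebyshev's inequality, $Q_j>r^2j/(24k)$ and $m\le2r$, except with probability at most $1/\Lambda+65/r\le8/\sqrt\Lambda$. Since $j<\ell$, we have $b(j)/n<j/(768k)$. So $4m^2b(j)/n\le r^2j/(48k)$, and the algorithm fires at $j$. ∎

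We turn to the lower bound. The first step is that weights can steer an epidemic into any connected set.

*Lemma 2:* Let $B$ be a nonempty connected set, and let $K>1$.

(a) Give the edges inside $B$ rate $K$ and all others rate 1. From a source in $B$, with probability at least $1-n^3/K$, all of $B$ is infected before any other node.

(b) There are weights, depending only on $B$ and $K$, with the following property. From any source, with probability at least $1-n^3/K$, a fixed shortest path to $B$ and then all of $B$ are infected before any other node.

*Proof:* For (b), join each node at distance $j\ge1$ from $B$ to one neighbor at distance $j-1$, and give that edge rate $K^{-j}$. Give the edges inside $B$ rate 1, and all remaining edges rate $K^{-n}$.

In both cases, as long as the epidemic has behaved as claimed, some edge that continues this behavior is at least $K$ times faster than every edge that violates it. Each of at most $n$ steps therefore fails with probability at most $n^2/K$. ∎

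*Definition 2:* Let $B\subseteq V$ be a function of independent variables $\xi_1,\dots,\xi_T$. Let $B^{(t)}$ be the set obtained when $\xi_t$ is replaced by an independent copy. The *sensitivity* of $B$ is
$$\sigma^2=\sum_t E\,|B\,\triangle\,B^{(t)}|^2 .$$

We use the Efron–Stein inequality [18], which states that $\operatorname{Var}F\le\frac12\sum_tE(F-F^{(t)})^2$ for a function $F$ of independent variables. It gives $\operatorname{Var}|B|\le\sigma^2$.

*Lemma 3:* Let $B$ have sensitivity $\sigma^2$, and let $B'\supseteq B$ be a random nonempty connected set. Put
$$\beta=\sum_{v\in V}|P(v\in B)-p|+E|B'\setminus B|.$$
Then $\mathrm{Err}\ge1-q^2\sigma^2-q\sigma-2q\beta$.

*Proof:* Fix a family $\mathcal A$ of subsets of $V$. For $\theta\in[0,1]^V$, let $g(\theta)$ be the probability of $\mathcal A$ when each node $v$ is included independently with probability $\theta_v$. The function $g$ is multilinear, and its second partial derivatives lie in $[-2,2]$.

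Consider the vector martingale $\theta^t=qE[\mathbf 1_B\mid\xi_1,\dots,\xi_t]$. Its increments are
$$\Delta_t=qE[\mathbf 1_B-\mathbf 1_{B^{(t)}}\mid\xi_1,\dots,\xi_t].$$
Expand $g(\theta^t)$ around $\theta^{t-1}$. The linear term has mean zero, and the remainder has absolute value at most $\|\Delta_t\|_1^2$. By Jensen's inequality,
$$|Eg(\theta^T)-g(\theta^0)|\le\sum_tE\|\Delta_t\|_1^2\le q^2\sigma^2 .$$
So reports sampled from $B$ are within total variation distance $q^2\sigma^2$ of independent reports with probabilities $qP(v\in B)$. Those are within $q\sum_v|P(v\in B)-p|$ of the reports from a random sickness.

Now choose the weights and source at random, by applying Lemma 2(a) to $B'$. Except with probability $n^3/K$, one of $S$ and $B'$ contains the other. In that case
$$|S\triangle B|\le\big||B|-k\big|+2|B'\setminus B|.$$
Moreover $E\big||B|-k\big|\le\sigma+\sum_v|P(v\in B)-p|$. With common reporting coins, the reports from $S$ and from $B$ agree unless a node of $S\triangle B$ reports.

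The two hypotheses are therefore within total variation distance $q^2\sigma^2+q\sigma+2q\beta+n^3/K$. The worst-case Type II error is at least its average over our random weights and source. Letting $K\to\infty$ proves the claim. ∎

It remains to find a connected set with uniform marginals and small sensitivity. A random translate of a fixed set will not do, because one variable moves all of it. We instead join random points to successively sparser random points for as long as balls grow quickly. At the first scale where growth slows, we connect everything by a rule of bounded range.

*Theorem 3:* There is a universal constant $A_0\ge1$ such that the following holds. Let $G$ be vertex-transitive, let $k\le n/2$, and suppose $\ell=\ell(k/A_0)$ is finite. Then there is a random nonempty connected set $B$, whose law is invariant under the automorphisms of $G$, with
$$\big|E|B|-k\big|=O(\ell),\qquad\sigma^2=O(k\ell),\qquad E\,\mathrm{dist}(v,B)=O(\ell)\ \text{ for all }v.$$

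*Proof:* **Scales.** Let $N\ge2n/b(\ell)$ be a real number, fixed below. Let $L$ be the first term of $\ell,8\ell,8^2\ell,\dots$ with $b(8L)\le512\,b(L)$. Before $L$, each step multiplies the volume by more than $8^3$. Hence
$$\frac{nL}{b(L)}\le N\ell,\qquad\frac{nL^2}{b(L)}\le N\ell^2.\tag{1}$$

Let $h\ge1$ be the largest integer with $512^{1-h}N\ge2n/b(L)$. For $1\le i\le h$, set
$$N_i=\lceil512^{1-i}N\rceil,\qquad\rho_i=\min(8^{i-1}\ell,\,L).$$
Then $N_i\ge2$ and $N_ib(\rho_i)\ge n$. Also $N_h=O(n/b(L))$, and
$$\sum_iN_i\rho_i=O(N\ell),\qquad\sum_iN_i\rho_i^2=O(N\ell^2).\tag{2}$$

**Construction.** Each node $y$ has an independent variable, consisting of a uniform label in $[0,1]$ and a uniformly random shortest path $\gamma(y,v)$ to each node $v$. The *center* $c(x)$ of a node $x$ is the node of smallest label in $\mathrm{Ball}(x,3L)$. The *core* is the union of the paths $\gamma(c(x),c(x'))$ over all ordered pairs of adjacent nodes $x,x'$. It contains every center, and it is connected because $G$ is.

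For $0\le i\le h$, take $N_i$ *terminals* of level $i$, where $N_0$ is fixed below. Each terminal has an independent variable, consisting of:

- a uniformly random location $z$;
- a list of $V$ by increasing distance from $z$, with ties in uniformly random order;
- a uniformly random shortest path from $z$ to each node.

A terminal of level $h$ contributes its path to $c(z)$. A terminal of level $i<h$ contributes its path to the first node on its list that is the location of a terminal of level $i+1$. A terminal of level 0 also carries and contributes a *tail*, which is a uniformly random shortest path to a uniformly random node at distance $\ell-1$. Such nodes exist because $\ell$ is at most the diameter.

Let $B$ be the union of the core and all these paths. It is connected, and its law is invariant.

**The core.** Fix a node $y$. Choose a maximal subset of $\mathrm{Ball}(y,4L)$ with pairwise distances greater than $2L$. Call the balls of radius $L$ around its points the *small balls*. They are disjoint and lie in $\mathrm{Ball}(y,5L)$, so there are at most 512 of them. For each $x\in\mathrm{Ball}(y,4L)$, the set $\mathrm{Ball}(x,3L)$ contains a small ball.

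Order the nodes of $\mathrm{Ball}(y,7L)\setminus\{y\}$ by label. Let $J$ be the least number such that the first $J$ nodes meet every small ball. Each small ball contains at least $b(L)/2$ of the ordered nodes, which is at least a fraction $1/1024$ of them. So
$$P(J>t)\le512\,(1-1/1024)^t,$$
and each moment of $J$ is bounded by a universal constant.

For $x\in\mathrm{Ball}(y,4L)$, the center $c(x)$ is either $y$ or one of the first $J$ nodes. The node $y$ can be a center only if its label is smaller than that of the $J$th node. Given the order of the other nodes, this has probability at most $J/b(L)$.

It follows that the core paths starting at $y$ have expected total size at most $E[J(J+1)](7L+1)/b(L)$. Summing over $y$, the core has expected size $O(nL/b(L))$.

Now resample the variable of $y$. The set $B$ changes only if $y$ is a center before or after the resampling. At most $(J+1)^2$ core paths are removed, and at most that many are added. The only other paths affected belong to level-$h$ terminals in $\mathrm{Ball}(y,3L)$. Their number $Y$ is binomial with mean $O(1)$, and is independent of the labels. Every affected path has $O(L)$ nodes. Therefore
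$$E|B\triangle B^{(y)}|^2=O(L^2)\,E\left[\frac{J}{b(L)}\,(J^4+Y^2)\right]=O\left(\frac{L^2}{b(L)}\right).\tag{3}$$

**Lengths of the terminal paths.** Define the *position* of a node on a list to be the fraction of $V$ that precedes it. Suppose a node at distance $d>\rho_i$ from $z$ has position $u$. Along a shortest path from $z$ to that node, place balls of radius $\rho_i$ at spacing $2\rho_i+1$, starting at $z$. They are disjoint, and at least $(d-\rho_i)/(2\rho_i+1)$ of them lie in $\mathrm{Ball}(z,d-1)$. Thus
$$un\ge b(\rho_i)\,\frac{d-\rho_i}{2\rho_i+1}.$$
Since $N_ib(\rho_i)\ge n$, we obtain
$$d+1\le4\rho_i(1+N_iu),\tag{4}$$
and this also holds when $d\le\rho_i$.

Given any list, let $W$ be the least position among the locations of $N_i-1$ specified terminals of level $i$. Its law does not depend on the list, and
$$P(W\ge w)\le(1-w)^{N_i-1}\le e^{-N_iw/2}.\tag{5}$$
By (4) and (5), the number of nodes on a path to level $i$ has mean $O(\rho_i)$ and second moment $O(\rho_i^2)$. Taking $i=1$ gives $E\,\mathrm{dist}(v,B)=O(\ell)$.

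**The size of $B$.** When $N_0=0$, the estimates above, together with (1) and (2), give $E|B|\le c_1N\ell$ for a universal $c_1\ge1$. Set $N=k/(c_1\ell)$ and $A_0=2c_1$. The definition of $\ell$ then gives $N\ge2n/b(\ell)$, as required.

By invariance, a tail contains any given node with probability $\ell/n$. So $N_0=\lceil2k/\ell\rceil$ gives $E|B|\ge n(1-e^{-2k/n})\ge k$. Each additional terminal of level 0 increases $E|B|$ by $O(\ell)$. Hence some $N_0\le\lceil2k/\ell\rceil$ has $\big|E|B|-k\big|=O(\ell)$, and we fix this value. Note that $N_{i-1}=O(N_i)$ for all $1\le i\le h$.

**Resampling a terminal.** Resampling a terminal changes its own path and, at level 0, its tail. By the second moment bounds, (1) and (2), these changes contribute $O(k\ell)$ to $\sigma^2$ in total.

A terminal $y$ of level $i\ge1$ can also affect the paths of level $i-1$. For a terminal $x$ of level $i-1$, let $u_x$ be the position of the location of $y$ on the list of $x$. Let $W_x$ be the least position, on the same list, of the other terminals of level $i$. The path of $x$ changes only if $u_x<W_x$ before or after the resampling. By (4), its old and new versions each have at most $4\rho_i(1+N_iW_x)$ nodes. These changes therefore have second moment $O(\rho_i^2)\,E(\sum_xa_x)^2$, where
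$$a_x=(1+N_iW_x)\,\mathbf 1\{u_x<W_x\}.$$

Given the location of $y$, the variables $u_x$ are independent. By transitivity their conditional law is the same for every location, so each is uniform on $\{0,1/n,\dots,1-1/n\}$. Each single variable $W_x$ is independent of the whole family $(u_{x'})$, because its conditional law, given $y$ and all terminals of level $i-1$, is fixed. By (5),
$$Ea_x^2=E[(1+N_iW)^2W]=O(1/N_i).$$
For $x\ne x'$, considering the larger of $W_x$ and $W_{x'}$ gives
$$a_xa_{x'}\le\sum_{t\in\{x,x'\}}(1+N_iW_t)^2\,\mathbf 1\{\max(u_x,u_{x'})<W_t\}.$$
Hence $Ea_xa_{x'}\le2E[(1+N_iW)^2W^2]=O(1/N_i^2)$. Since $N_{i-1}=O(N_i)$, we conclude that $E(\sum_xa_x)^2=O(1)$.

Adding all contributions, including (3) summed over the nodes,
$$\sigma^2=O\Big(k\ell+\sum_iN_i\rho_i^2+\frac{nL^2}{b(L)}\Big)=O(k\ell).\qquad∎$$

Together these results give the threshold.

*Theorem 4:* There is a universal constant $A$ such that, for every connected vertex-transitive graph and every $k$ with $Ak\,b(3)<n$,
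$$1-\frac{A\,r}{\sqrt{1+k/\ell(k/A)}}\ \le\ \mathrm{Err}\ \le\ \frac{A\sqrt{1+k/\ell(Ak)}}{r}.$$
The upper bound holds without transitivity. The lower bound remains true when the source is a uniformly random node, independent of the weights.

*Proof:* Increasing $A$ only weakens the statement. For $A\ge768$, the hypothesis gives $\ell(768k)\ge4$ and $k\le n/2$.

For the upper bound, apply Theorems 1 and 2 with $\Lambda=r^2/(96(1+k/\ell(768k)))$. If this value is below 1, the bound is trivial.

For the lower bound, let $\ell=\ell(k/A_0)$. Under either hypothesis, the probability of seeing any report is at most $r$. So $\mathrm{Err}\ge1-r$, which settles the case $\ell=\infty$.

Otherwise $\ell\le k$. Apply Lemma 3 to the set of Theorem 3, with $B'=B$. By invariance $P(v\in B)=E|B|/n$, so $\beta=O(\ell)$. Both $q\sigma$ and $q\beta$ are $O(r\sqrt{\ell/k})$. We may assume $q\sigma\le1$, so that $q^2\sigma^2\le q\sigma$, and the bound follows.

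For a uniformly random source, use the weights of Lemma 2(b). Let $B'$ consist of $B$ and the path from the source to $B$. Then $E|B'\setminus B|=O(\ell)$, and the proof of Lemma 3 is unchanged. ∎

With a worst-case source, the two rates $1$ and $n^4$ already give the lower bound, up to an additive $1/n$. These instances are hard only because the weights are hidden. An observer who knew them would know $B$, and could check whether most of the reports fall in it.

## IV. False Positives

Random false positives at a fixed ratio affect only the constants.

*Theorem 5:* With random false positives, Theorem 4 holds after $Ak$ is replaced by $A(1+f)^2k$ in its hypothesis and in its upper bound.

*Proof:* Under a random sickness, the observed set is still uniform given its size, so Theorem 1 applies. In Theorem 2, false positives cannot decrease $Q_j$, and the bound on $m$ becomes $2(1+f)r$. Using $\ell(768(1+f)^2k)$ compensates for this.

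For the lower bound, the same random operation is applied to $S_{\rm rep}$ under both hypotheses. This cannot increase their total variation distance. ∎

An adversary can manufacture close pairs, so Algorithm 1 no longer applies. The relevant quantity becomes the fraction of a random sample that a connected set can capture.

*Definition 3:* For $0<t\le n$, let $U$ contain each node independently with probability $t/n$. Define
$$\phi(t,x)=\frac1t\,E\max\{|\Gamma\cap U|:\ \Gamma\text{ connected},\ |\Gamma|\le x\}.$$

The function $\phi$ is nonincreasing in $t$. Indeed, when $U$ is thinned at random, its best set captures the same fraction in expectation.

*Theorem 6:* For $\epsilon,\delta\in(0,1)$ there is $\eta=\eta(\epsilon,\delta)>0$ such that the following holds on every connected graph. Let the false positives be adversarial with $f\in(0,1)$, and let $r\ge1/\eta$.

(a) If $\phi(r,k)\le1-f-\epsilon$, then $\mathrm{Err}\le\delta$.

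(b) If $k\le\eta n$ and $\phi(r/\eta,\eta k)\ge1-f+\epsilon$, then $\mathrm{Err}\ge1-\delta$.

*Proof of (a):* Declare an epidemic if some connected set of at most $k$ nodes contains at least a fraction $1/(1+f)$ of the reports. An epidemic always passes this test.

Suppose a random sickness passes, with $a\le f|S_{\rm rep}|$ false positives. Then the number of true reports in the connected set is at least
$$\frac{|S_{\rm rep}|+a}{1+f}-a\ge(1-f)|S_{\rm rep}|.$$
The largest number of true reports in such a set has mean at most $(1-f-\epsilon)r$. Its variance is at most $r$, by the Efron–Stein inequality. The variance of $|S_{\rm rep}|$ is also at most $r$. Passing requires one of these two variables to deviate from its mean by at least $\epsilon r/4$. This has probability at most $32/(\epsilon^2r)$, which is at most $\delta$ for small $\eta$.

*Proof of (b):* We couple the true reports under the two hypotheses so that each adversary can complete its set to their union.

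Put $t=r/\eta$ and $s=k/t$. The hypothesis implies $\epsilon t\le\eta k$, so $s\ge1$ when $\eta\le\epsilon$. Note that $qs=\eta$ and $p\le\eta$.

**Pieces.** We partition $V$ into pieces of between $s$ and $6s$ nodes, each of which is connected after adding at most one node. Root a spanning tree. While at least $\lceil s\rceil$ nodes remain, take a deepest node whose subtree has at least $\lceil s\rceil$ nodes. If it has exactly that many, remove the subtree as a piece. Otherwise remove a group of the subtrees of its children, of total size between $\lceil s\rceil$ and $2\lceil s\rceil$. Merge the final remainder with the last piece. Write $P(v)$ for the piece containing $v$.

**The epidemic.** Draw $U$ as in Definition 3, and let $\Gamma$ be a best nonempty connected set of size at most $\eta k$. Mark each $v\in U$ independently with probability $s/|P(v)|$. Overall, nodes are marked independently with probabilities $p/|P(v)|$.

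Let $B$ be the union of the pieces that contain a mark. Let $B'$ consist of $\Gamma$, the pieces that have a marked node in $\Gamma$, and the extra nodes connecting those pieces. Then $B'$ is connected, and
$$E|B'\setminus B|\le\eta k+t\le2\eta k/\epsilon.$$

Let $Z$ be the sum of $|P(v)|$ over marked $v\in\Gamma$. Then $EZ\ge(1-f+\epsilon)k$. Conditioning on $U$, and using the Efron–Stein inequality for $|\Gamma\cap U|$, gives
$$\operatorname{Var}Z\le6s^2t+s^2t=7k^2/t\le7\eta^2k^2.$$
The overcount in $Z$ from pieces with several marks has mean at most $\sum_P|P|p^2\le\eta k$. Apart from this overcount, $Z$ counts nodes of $B\cap B'$.

Steer the epidemic into $B'$ by Lemma 2(a), with failure probability at most $\eta$. On success, $|S\cap B|\ge\min(|B\cap B'|,\ k-|B'\setminus B|)$. Since $1-f+\epsilon\le\phi(t,\eta k)\le1$, the estimates above give
$$E\big((1-f+\epsilon)k-|S\cap B|\big)_+=O(\eta k/\epsilon).\tag{6}$$

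**The coupling.** Using common reporting coins, let $R_1$ and $R_B$ be the reports from $S$ and from $B$. Let $R_0$ have the law of the true reports from a random sickness. Each of $R_B$ and $R_0$ is independent across pieces. For $v$ in a piece $P$, each of the events $R_B\cap P=\{v\}$ and $R_0\cap P=\{v\}$ has probability at least $pq(1-7\eta)$, because $q|P|\le6\eta$ and $p\le\eta$.

We can therefore couple the two sets piece by piece so that $E|R_B\cap R_0|\ge(1-7\eta)r$. As $E|R_B|\le r$, this gives $E|R_B\setminus R_0|\le7\eta r$. Draw $R_0$ from its conditional law given $R_B$.

Given $S$ and $B$, the variable $|R_1\cap R_B|$ is binomial with mean $q|S\cap B|$ and variance at most $r$. Also $|R_0\cap R_1|\ge|R_1\cap R_B|-|R_B\setminus R_0|$. Apply (6) and the inequalities of Markov and Chebyshev. Except with probability $O(\eta/\epsilon^2)$,
$$|R_0\cap R_1|\ge(1-f+\epsilon/2)r,\qquad\big||R_i|-r\big|\le\epsilon r/4\quad(i=0,1).$$
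On this event $|R_1\setminus R_0|\le f|R_0|$ and $|R_0\setminus R_1|\le f|R_1|$.

Each adversary samples the other set from its conditional law given what that adversary sees, and adds it if the budget allows. On the event above, both observations equal $R_0\cup R_1$. Their total variation distance is thus $O(\eta/\epsilon^2)$, which is at most $\delta$ for small $\eta$. ∎

The test in (a) can be run in polynomial time if its hypothesis is strengthened to $\phi(r,4k)\le1-f-\epsilon$. Reports in a connected set of $k$ nodes have a spanning tree of length less than $2k$ in the hop metric. Garg's algorithm [19] finds, within a factor 2, the shortest tree spanning a prescribed number of points.

On transitive graphs, Theorem 6 squares the threshold of Theorem 4.

*Corollary 1:* For $f,\delta\in(0,1)$ there is $A'=A'(f,\delta)$ such that the following holds. Let $G$ be vertex-transitive with $A'k\,b(1)<n$, and let the false positives be adversarial.

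- If $r\ge A'(1+k/\ell(A'k))$, then $\mathrm{Err}\le\delta$.
- If $A'\le r\le k/(A'\ell(k/A'))$, then $\mathrm{Err}\ge1-\delta$.

*Proof:* Apply Theorem 6 with $\epsilon=\min(f,1-f)/2$, taking $A'$ large in terms of $\epsilon$ and $\eta$.

A connected set of at most $k$ nodes contains at most $1+2k/j$ nodes at pairwise distances greater than $j$. The expected number of nodes of $U$ with another node of $U$ within distance $j$ is at most $t^2b(j)/n$. Hence
$$\phi(t,k)\le\frac{1+2k/j}{t}+\frac{t\,b(j)}{n}.$$
Take $j=\min(\ell(A'k)-1,k)$ and $t=\sqrt{A'}\,k/j\le r$. Then $\phi(r,k)\le\phi(t,k)\le4/\sqrt{A'}\le1-f-\epsilon$. This proves the first claim.

For the second, put $x=\eta k$, $t=r/\eta$ and $\ell=\ell(k/A')$. A maximal set of nodes at pairwise distances greater than $2\ell$ has at most $n/b(\ell)$ points. Paths of length at most $4\ell+1$ connect these points, using at most $5\ell n/b(\ell)\le x/2$ nodes. Any further node can be attached at a cost of at most $2\ell$ nodes.

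So a connected set of size at most $x$ can capture any $T=\lfloor x/(4\ell)\rfloor$ nodes, and $T\ge t/\epsilon$ for large $A'$. Since $E(|U|-T)_+\le E|U|^2/(4T)\le\epsilon t$, we get $\phi(t,x)\ge1-\epsilon\ge1-f+\epsilon$. ∎

For $r<A'$, the lower bound of Theorem 4 still applies, because an adversary may add nothing.

## V. Missing Edges

Return to the case without false positives, and allow $C$ hidden edges. Hidden edges and hidden weights contribute additively to the square of the threshold.

*Theorem 7:* Suppose $C+1\le k/4$. With a worst-case source, the two bounds of Theorem 4 hold with $1+C$ in place of $1$ under both square roots.

*Proof:* The infected set has at most $C+1$ components in $G$. In the proof of Theorem 2, cut each component into blocks of
$$s=\min\left\{\left\lfloor\frac{\ell+2}{3}\right\rfloor,\ \left\lfloor\frac{k}{2(C+1)}\right\rfloor\right\}\ge2$$
nodes. At most $(C+1)s\le k/2$ nodes are discarded. The proof then goes through whenever $r^2\ge96\Lambda(1+C+k/\ell)$.

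The lower bound of Theorem 4 remains valid, so it suffices to show that $\mathrm{Err}\ge1-O(r/\sqrt{C+1})$. Fix a connected set of $s=\lceil2k/(C+1)\rceil$ nodes. Let $B$ be the union of its images under $T$ independent uniform automorphisms.

Taking $T=C+1$ gives $E|B|\ge n(1-e^{-2k/n})\ge k$. So the least $T$ with $E|B|\ge k$ satisfies $T\le C+1$ and $E|B|\le k+s$. At most $C$ hidden edges make $B$ connected. The proof of Lemma 3 applies in the enlarged graph, with $\sigma^2\le4(C+1)s^2$ and $\beta\le s$, and gives the claim. ∎

## VI. Planar Graphs

Without transitivity, a widespread connected set may be forced through a few separating nodes. A test can watch those nodes as well as count pairs.

*Theorem 8:*

(a) For every $D,f$ and $\delta>0$ there is a constant $A''$ such that the following holds. On every connected planar graph of maximum degree at most $D$, with random false positives and $k\le n/A''$,
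$$r\ge A''\left(k^{1/3}+k/\sqrt n\right)\quad\text{implies}\quad\mathrm{Err}\le\delta.$$

(b) On the complete binary tree with $k\le n/2$, we have $\mathrm{Err}\ge1-O\big(r((\log n)/k)^{1/3}\big)$.

*Proof of (a):* By [20], for every $z\ge1$ a planar graph has a set $Z$ of at most $c_0n/\sqrt z$ nodes whose removal leaves components of at most $z$ nodes. Here $c_0$ is universal. Set
$$g=a\left(k/r+k^2/n\right),\qquad z=(\kappa k/g)^2,$$
where $\kappa$, then $a$, then $A''$ are chosen large. This makes $1\le g\le k/(8D)$.

Declare an epidemic if $Z$ contains at least $qg/2$ reports, or if at least $r^2/(96Dg)$ pairs of reports lie in a common component of $G-Z$. By Markov's inequality, the Type I error is at most
$$\frac{2(1+f)c_0}{\kappa}+\frac{96D(1+f)^2\kappa^2}{a}\le\frac\delta2 .$$

Consider an epidemic. If $|S\cap Z|\ge g$, the first condition fails with probability at most $4/(qg)\le4/a$.

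Otherwise $S\setminus Z$ has at most $Dg$ components. Cut them into blocks of $s=\lfloor k/(4Dg)\rfloor\ge2$ nodes. The blocks cover at least $k/2$ nodes, and $s-1\ge k/(12Dg)$. By Lemma 1, the second condition fails with probability at most $192Dg/r^2+64/r$. In either case the Type II error is at most $\delta/2$.

*Proof of (b):* Let the tree have $H$ levels. If $k<H$, the bound $\mathrm{Err}\ge1-r$ suffices. Otherwise choose a level whose subtrees have a size $s$ within a factor 3 of $(kH^2)^{1/3}$.

Let $B$ contain each of these subtrees independently with probability $p$. Form $B'$ by adding the root and the paths from the chosen subtrees to it. Then $\sigma^2\le2ks$ and $\beta\le1+(H+1)k/s$. Lemma 3 gives the claim. ∎

On the binary tree with $k=n^\alpha$ and $0<\alpha<1$, the radius $\ell$ is of order $\log n$. Part (a) then needs polynomially fewer than $\sqrt{k/\ell}$ reports. So the lower bound of Theorem 4 does not extend to all graphs.

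## VII. Conclusion

With arbitrary unknown weights and $k/n$ small, volume growth determines how many reports reveal an epidemic on a transitive graph, and a count of close pairs achieves that number. Adversarial false positives square it. In the adversarial setting, a covering quantity determines the threshold on every connected graph, up to the constant factors and the change in $f$ stated in Theorem 6.

Two questions remain. One is the threshold on a general graph without adversarial errors, which by Section VI must reflect separators as well as growth. The other is how the threshold depends on a prescribed bound on the ratio of the weights.
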